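# A Phase Transition at Hurst Index 1/2 for Pathspace MCMC on Fractional Ornstein–Uhlenbeck Signals Observed with Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whole-path MCMC updates have been proposed for models driven by fractional Brownian motion, where block updates are no longer cheap. We determine how their worst-case mixing depends on the path length $\ell$ when a stationary fractional Ornstein–Uhlenbeck process is observed at times $1,\dots,\ell$. Each negative log-likelihood is a convex function plus a perturbation with uniformly bounded first and second derivatives. The perturbation need not be small. For Hurst index $H\le1/2$, the posterior satisfies a logarithmic Sobolev inequality with a constant independent of $\ell$. Under a further smoothness and centring condition, advanced Random-walk Metropolis (pCN) then attains a relaxation time of order $\ell$, which is optimal in the worst case. For every $H>1/2$, there are a model in this class and bounded data for which the relaxation time is at least $\exp(c\ell^{2-2H})$ at every step-size. This exponent is sharp when the convex parts are uniformly convex. Randomised Hybrid Monte-Carlo with exact dynamics has the same transition. The main step is a bound on the susceptibility of one-dimensional spin chains with regular repulsive interactions of order $n^{-1-b}$, $0<b<1$, at every temperature and uniformly in the external fields.

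## 1. Introduction

Advanced Markov chain Monte-Carlo (MCMC) algorithms sample targets of the form
$$\frac{d\Pi}{d\Pi_0}(x)\propto\exp\{-\Phi(x)\},\tag{1}$$
where $\Pi_0$ is a Gaussian law on a space of paths. Since they are defined on the pathspace itself, refining the mesh need not slow them down. Their cost also depends on the length $\ell$ of the path, which grows with the amount of data.

Beskos, Kalogeropoulos and Pazos [1] examined this dependence for advanced Random-walk Metropolis (RWM), the Langevin algorithm and Hybrid Monte-Carlo (HMC). They found step-size scalings for a Gaussian bridge and informally converted them into mixing times. They also suggested that whole-path updates could be especially useful for long-memory models driven by fractional Brownian motion. That proposal was implemented in [2], where the posterior for financial data favoured $H<1/2$.

Existing theory does not settle how such samplers scale with $\ell$ when the likelihood is far from log-concave. The mesh-free convergence theorems of [3, 4, 5] concern a fixed target. The explicit RWM bounds of [6] require convexity, and [7] shows that non-convex likelihoods can create exponential barriers under Gaussian priors. For one-dimensional chains, strong non-convexity is known to be harmless when the interaction decays faster than $n^{-2}$; see [8] and the references there. In our problem the interaction decays like $n^{-1-|2H-1|}$, so these results exclude every $H\neq1/2$.

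### 1.1 Fractional Signals Observed with Error

Let $X$ be the stationary solution of
$$dX_u=-\kappa X_u\,du+\sigma\,dB^H_u,\qquad \kappa,\sigma>0,\quad H\in(0,1).$$
Let $\Pi_0$ be its law on $[0,\ell]$, and put
$$\Phi(x)=\sum_{i=1}^{\ell}\phi_i(x(i)),$$
where $\phi_i$ is the negative log-likelihood of the $i$th observation. Using the law of the signal as the reference measure amounts to working with the driving noise, as in [1, Section 7] and [2].

We allow each $\phi_i$ to be a convex function plus a perturbation with bounded first and second derivatives. Under the additional conditions in Section 3, the worst-case orders over this class are:

| | $H\le1/2$ | $H>1/2$ |
|---|---|---|
| Poincaré constant | $\Theta(1)$ | $\exp\Theta(\ell^{2-2H})$ |
| Relaxation time of advanced RWM, best step-size | $\Theta(\ell)$ | $\exp\Theta(\ell^{2-2H})$ |
| Relaxation time of exact randomised HMC | $\Theta(1)$ | $\exp\Theta(\ell^{2-2H})$ |

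In the last column the convex parts are uniformly convex, and the bound on the perturbations is a sufficiently large constant.

The size of the interaction cannot explain this transition, since $H$ and $1-H$ give the same rate of decay. The explanation is its sign. For $H>1/2$ distant values attract, and the posterior can contain a low-temperature Dyson model [9]. Barriers of the corresponding order were predicted for its hierarchical version in [10]. For $H<1/2$ distant values repel.

The repulsive case is the main work of the paper. The interaction across a cut is unbounded, so the classical bounded-energy argument [11] does not apply. The data also destroy translation invariance. The closest earlier result we know is Kerimov's uniqueness theorem for translation-invariant long-range antiferromagnets [12], which rests on their ground states. Theorem 4.1 below gives a uniform covariance bound at every temperature and for inhomogeneous single-site laws.

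Section 2 collects background, and Section 3 states the results for the samplers. Section 4 proves the theorem on repulsive chains. Sections 5 and 6 treat $H\le1/2$ and $H>1/2$, and Section 7 discusses the scope of the results. The longer calculations are in the Appendix.

## 2. Gaussian Measures and Their Perturbations

Throughout, $c,C$ denote positive constants that may change from line to line. They depend only on $H,\kappa,\sigma$ and the constants in the stated assumptions.

Let $\Sigma_\ell$ be the covariance matrix of $(X_1,\dots,X_\ell)$. Let $f$ be the spectral density of $(X_i)_{i\in\mathbb Z}$, normalised to have the covariances as its Fourier coefficients. Write $a(n)$ for the Fourier coefficients of $1/f$, and set
$$w_n=\Delta^2a(n):=a(n-1)-2a(n)+a(n+1),\qquad n\ge1.$$

**Proposition 2.1.** *Put $b=|2H-1|$. We have $\inf f>0$, and $\sup f<\infty$ if $H\le1/2$. Moreover:*

*(i) If $H<1/2$, then $w_n\sim cn^{-3-b}$. If $H=1/2$, then $w_n$ decays exponentially.*

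*(ii) If $H>1/2$, then $a(n)\sim-cn^{-1-b}$ and $|\mathrm{Cov}(X_0,X_n)|\le C(1+n)^{b-1}$. The matrix $S=(a(i-j))_{i,j\le\ell}-\Sigma_\ell^{-1}$ is positive semi-definite, and*
$$\langle d,Sd\rangle\le C\ell^{1-b}|d|_\infty^2,\qquad |S_{ij}|\le C\ell^{-1-b}\quad\text{for } i,j\in[\ell/4,3\ell/4].$$
*Part (ii) also holds for the sequence with spectral density $f+1$.*

*Proof.* See the Appendix. ∎

Write $C_P(\mu)$ for the Poincaré constant of a law $\mu$ on $\mathbb R^n$. We use two known ways of removing a quadratic interaction. The first is stochastic localisation [13], and the second is the Gaussian mixture argument of [14].

**Proposition 2.2.** *Let $P$ be positive semi-definite, and let $\mu$ have sub-Gaussian tails.*

*(i) Put $\mu_{t,h}(dz)\propto e^{\langle h,z\rangle-t\langle z,Pz\rangle/2}\mu(dz)$. Suppose that $\|P^{1/2}\mathrm{Cov}(\mu_{t,h})P^{1/2}\|\le\alpha$ for all $h$ and all $t\in[0,1]$. Then $C_P(\mu)\le e^\alpha\sup_hC_P(\mu_{1,h})$. The same holds for logarithmic Sobolev constants.*

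*(ii) Let $(\xi,z)$ have law proportional to $e^{-|\xi-P^{1/2}z|^2/2}\,d\xi\,\mu(dz)$, so that $z$ given $\xi$ has law $\mu_{1,P^{1/2}\xi}$. Suppose that the covariance bound in (i) holds at $t=1$. If $C_\xi$ is the Poincaré constant of the law of $\xi$, then*
$$\mathrm{Var}_\mu F\le(1+\alpha C_\xi)\,\mathrm E\,\mathrm{Var}(F\mid\xi).$$
*If $\alpha\le1/2$, then $C_\xi\le2$.*

*Proof.* (i) Stochastic localisation gives a measure-valued martingale $\mu_{t,h_t}$ started at $\mu$. The expected variance of $F$ decreases at rate $\mathrm E|P^{1/2}\mathrm{Cov}_t(F,z)|^2\le\alpha\,\mathrm E\,\mathrm{Var}_tF$. Integrating gives the claim. For entropy, the covariance bound for all tilts gives a sub-Gaussian bound on $P^{1/2}z$, and hence the same differential inequality; see [13].

(ii) We have $|\nabla_\xi\mathrm E(F\mid\xi)|^2\le\alpha\,\mathrm{Var}(F\mid\xi)$, which gives the variance bound. The negative log-density of $\xi$ has Hessian $I-P^{1/2}\mathrm{Cov}(z\mid\xi)P^{1/2}\ge(1-\alpha)I$, which gives the last claim. ∎

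Our condition on the likelihood is the following.

**Assumption 2.1.** *Each $\phi_i=\psi_i+\chi_i$ is a sum of two $C^2$ functions, with $\psi_i$ convex and $|\chi_i'|,|\chi_i''|\le K$.*

This class is closed under adding linear and convex quadratic functions. For a finite set $\Lambda\subset\mathbb Z$ and a matrix $A$, put
$$\mu[A,\phi](dz)\propto\exp\Big\{-\tfrac12\langle z,Az\rangle-\sum_{i\in\Lambda}\phi_i(z_i)\Big\}\,dz.$$

**Proposition 2.3.** *Suppose that Assumption 2.1 holds, $A\ge c_0I$, and $|A_{ij}|\le C_0|i-j|^{-1-b}$ for $i\ne j$, with $c_0,b>0$. Then $\mu[A,\phi]$ and $\mu[A,\psi]$ can be coupled so that all coordinates differ by at most $C$. If $z,z'$ are independent with law $\mu[A,\phi]$ and $\zeta=(z-z')/2$, then*
$$\mathrm E\exp\Big\{c\sum_{i\in J}\zeta_i^2\Big\}\le e^{C|J|},\qquad J\subset\Lambda.\tag{2}$$

*Proof.* See the Appendix. ∎

## 3. Advanced MCMC Samplers on Long Paths

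Advanced RWM with step-size $\beta\in(0,1]$ proposes
$$x^*=\rho x+\beta v,\qquad \rho=\sqrt{1-\beta^2},\quad v\sim\Pi_0,$$
and accepts with probability $1\wedge e^{\Phi(x)-\Phi(x^*)}$. Its relaxation time is $t_{\rm rel}(\beta)=\sup_F\mathrm{Var}_\Pi F/\mathcal E(F)$, where $\mathcal E$ is the Dirichlet form of the chain.

Let $\|\nabla F\|_0$ be the norm of the gradient in the Cameron–Martin space of $\Pi_0$. Let $C_P(\Pi)$ be the least constant with $\mathrm{Var}_\Pi F\le C_P(\Pi)\,\mathrm E_\Pi\|\nabla F\|_0^2$ for all smooth functions $F$ of finitely many path values. For the samplers we need one more condition.

**Assumption 3.1.** *For all $i$ and $s$, we have $\phi_i''(s)\le K$ and $s\phi_i'(s)\ge-K$.*

**Remark 3.1.** Assumption 2.1 covers smooth log-concave likelihoods and missing observations. It also covers additive Student or finite normal-mixture errors, with $K$ independent of the data. For these two error laws, Assumption 3.1 holds when the data are bounded. Both assumptions hold, for bounded data, in the model $Y_i=\pm X_i+N(0,1)$ with independent fair signs, where
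$$\phi_i(s)=\tfrac12s^2-\log\cosh(Y_is).\tag{3}$$

**Theorem 3.1.** *Let $H\le1/2$ and let Assumption 2.1 hold.*

*(i) For every $\ell$, we have $\mathrm{Ent}_\Pi(F^2)\le C\,\mathrm E_\Pi\|\nabla F\|_0^2$. In particular, $C_P(\Pi)\le C$.*

*(ii) If Assumption 3.1 also holds and $\beta^2\le1/(2\ell)$, then $\beta^{-2}\le t_{\rm rel}(\beta)\le C\beta^{-2}$.*

*(iii) For $\phi_i(s)=s^2/2$, we have $t_{\rm rel}(\beta)\ge c\ell$ for every $\beta$.*

**Theorem 3.2.** *Let $H>1/2$.*

*(i) There is a constant $y_*$ with the following property. For all large $\ell$, some data $Y\in\{0,y_*\}^\ell$ in model (3) give*
$$C_P(\Pi)\ge\exp(c\ell^{2-2H}),\qquad\inf_{\beta\in(0,1]}t_{\rm rel}(\beta)\ge\exp(c\ell^{2-2H}).$$

*(ii) If Assumption 2.1 holds with $\psi_i''\ge1/K$, then $C_P(\Pi)\le\exp(C\ell^{2-2H})$. If Assumption 3.1 also holds, the same bound applies to $t_{\rm rel}(\beta)$ at $\beta^2=1/(2\ell)$.*

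The upper bounds hold with the same constants on every finite grid containing the observation times.

On such a grid, *exact randomised HMC* follows the Hamiltonian flow with the prior precision as mass matrix, as in [1], and redraws the velocity at rate one. Its relaxation time is the first time at which its semigroup has norm at most $1/e$ on centred $L^2$ functions.

**Corollary 3.1.** *Let Assumptions 2.1 and 3.1 hold. Uniformly in the grid, exact randomised HMC has relaxation time of order one if $H\le1/2$. If $H>1/2$, its relaxation time is at most $\exp(C\ell^{2-2H})$ when $\psi_i''\ge1/K$, and at least $\exp(c\ell^{2-2H})$ for the data of Theorem 3.2(i).*

*Proof.* In coordinates that whiten the prior, the potential grows quadratically and its Hessian has norm at most $1+K\|\Sigma_\ell\|$. Let $C_P$ be the Poincaré constant on the grid. For such potentials the relaxation time is at most $C(1+C_P)(1+\|\Sigma_\ell\|)$ by [15], and at least $c\sqrt{C_P}$ by [16]. Both bounds are dimension-free.

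For $H\le1/2$, the norm $\|\Sigma_\ell\|$ is bounded, and the upper Hessian bound gives $C_P\ge c$. For $H>1/2$, we have $\|\Sigma_\ell\|\le C\ell$, and the test function in Section 6.1 depends only on the path at the observation times. The claims now follow from the two theorems. ∎

## 4. Repulsive Long-Range Chains

**Theorem 4.1.** *Let $a:\mathbb Z\to\mathbb R$ be even and summable. Suppose that $w_n=\Delta^2a(n)$ satisfies either*
$$w_n\sim c_1n^{-3-b}\quad\text{with } c_1>0,\ 0<b<1,\tag{4}$$
*or $w_n=O(n^{-5})$. For finite $\Lambda\subset\mathbb Z$, let*
$$\mu(dz)\propto\exp\Big\{-\tfrac12\sum_{i,j\in\Lambda}a(i-j)z_iz_j\Big\}\prod_{i\in\Lambda}\nu_i(dz_i).$$
*Assume one of the following:*

- *the Fourier series of $a$ is strictly positive, and $\nu_i(ds)=e^{-\phi_i(s)}ds$ with $\phi_i$ as in Assumption 2.1;*
- *the $\nu_i$ are arbitrary probability measures on $[-K,K]$.*

*Then $\|\mathrm{Cov}(\mu)\|\le C$, where $C$ depends only on $a$ and $K$.*

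The second case includes the Ising antiferromagnet with couplings $|i-j|^{-1-b}$, at any positive temperature and in arbitrary site-dependent fields.

The proof exchanges two independent samples on an interval. Repulsion implies that a suitably chosen random exchange lowers the energy whenever the samples differ on large scales. This bounds their difference. A second argument removes the local cost of the exchange, and shows that the difference becomes negligible on large scales. The interaction beyond a fixed range is then a small perturbation.

We assume (4) until the end of Section 4.4. All intervals in this section are intervals of integers, and $z(I)=\sum_{i\in I}z_i$.

### 4.1 Truncation and Replicas

Two summations give $a(n)=\sum_{k\ge1}w_k(k-|n|)_+$. Hence, for finitely supported $z$,
$$\sum_{i,j}a(i-j)z_iz_j=\sum_Iw_{|I|}\,z(I)^2,\tag{5}$$
where $I$ runs over all finite intervals. This use of convexity is familiar from the study of repulsive ground states [17].

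For large $m$, define a kernel $a_m$ by the weights
$$w^m_n=w_n\quad(n\le m),\qquad w_n^m=C_*m^{-3-b}\quad(m<n\le2m),\qquad w_n^m=0\quad(n>2m).$$
The intervals of length $n$ contribute the Fourier multiplier $F_n(\omega)=\sin^2(n\omega/2)/\sin^2(\omega/2)$. On $[-\pi,\pi]$,
$$\sum_{n>m}|w_n|F_n\le Cm^{-b}\big(1\wedge(m\omega)^{-2}\big),\qquad\sum_{m<n\le2m}F_n\ge cm^3\big(1\wedge(m\omega)^{-2}\big).$$
We can therefore fix $C_*$ so that the matrix $P_m$ with kernel $a_m-a$ satisfies
$$0\le\langle z,P_mz\rangle\le2C_*m^{-3-b}\sum_{m<|I|\le2m}z(I)^2.\tag{6}$$

Let $\mathcal M_m$ be the class of measures in Theorem 4.1 with $a$ replaced by $a_m$. It is closed under linear tilts. All estimates below are uniform over this class and over large $m$.

Take independent $z,z'$ from a measure in $\mathcal M_m$. Put $\zeta=(z-z')/2$, extended by zero outside $\Lambda$. Inequality (2) holds, by Proposition 2.3 or by boundedness. Exchanging $z_i$ and $z_i'$ changes the sign of $\zeta_i$ and preserves both $z+z'$ and the product of the single-site measures. Consequently,
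$$\text{the law of }\zeta\text{ is }e^{-U(\zeta)}\text{ times a measure invariant under all sign changes},\tag{7}$$
where $U=U^0$ and $U^p(\zeta)=\sum_{|I|>p}w^m_{|I|}\zeta(I)^2$.

Let $\zeta^V$ denote $\zeta$ with its signs reversed on $V$, and put
$$\Gamma^p(V)=U^p(\zeta)-U^p(\zeta^V)=4\sum_{|I|>p}w^m_{|I|}\,\zeta(I\cap V)\,\zeta(I\setminus V).$$

We measure $\zeta$ at position $u$ and scale $n$ by
$$o_n(u)=\max\{\zeta(I)^2:I\subset(u-n,u+n]\}.$$
For a block length $r$, which we leave out of the notation, define
$$R_t^p=\frac1r\sum_{t<u\le t+r}\ \sum_{p<n\le r}\frac{o_n(u)}{n^{2+b}},\qquad \bar R^p_t=\sum_{j\in\mathbb Z}\pi_jR^p_{t+jr},\qquad e_t^p=\frac1r\sum_{|u-t|\le4r}\frac{o_p(u)}{p^{1+b}}.$$
Here $\pi_j\propto(1+|j|)^{-1-b}$ is a probability distribution. Splitting an interval into pieces of length at most $r/4$ gives
$$\zeta(I)^2\le Cr^{1+b}R_t^p\qquad\text{for } I\subset(t,t+r],\ p\le r/2.\tag{8}$$

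The sign of the interaction enters only through the next statement, which is deterministic in $\zeta$.

**Proposition 4.1.** *There are positive constants $n_0,L_0,\theta$ and $\varepsilon_0<1$ with the following property. For each $t$ and $L_0n_0\le r\le\varepsilon_0m$, there is a random interval $V$, possibly empty, such that for all finitely supported $\zeta$ and all $n_0\le p\le r/L_0$,*
$$\mathrm E_V\Gamma^p(V)\ge\theta\,(2R_t^p-\bar R_t^p)-Ce_t^p.\tag{9}$$
*When $V=(v,v']$ is non-empty, its endpoints lie in $(t-2r,t+3r]$. Any given point is an endpoint with probability at most $C/r$.*

*Proof.* See the Appendix. ∎

### 4.2 Moment Bounds and Decay of Correlations

**Proposition 4.2.** *If $L_0n_0\le r\le\varepsilon_0m$ and $t_1,\dots,t_N$ are at least $10m$ apart, then*
$$\mathrm E\exp\Big\{c\sum_kR^0_{t_k}\Big\}\le e^{CN}.\tag{10}$$

*Proof.* Take $p=n_0$, and choose independent intervals $V_k$ as in Proposition 4.1. They are more than $2m$ apart, so their effects on $U$ add. By (7), $\mathrm E\exp\{\sum_k\Gamma^0(V_k)\}=1$.

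We also have $\mathrm E_V|\Gamma^0(V)-\Gamma^p(V)|\le Ce_t^p$. Jensen's inequality and (9) give, for $0<\delta\le1$,
$$\mathrm E\exp\Big\{\delta\sum_k\big[\theta(2R^p_{t_k}-\bar R^p_{t_k})-Ce^p_{t_k}\big]\Big\}\le1.$$

The same holds after shifting every $t_k$ by $jr$. By Hölder's inequality, we may average the exponent over $j$ with the probability distribution $\pi'=\sum_{n\ge0}2^{-n-1}\pi^{*n}$. Since $2\pi'-\pi'*\pi$ is the unit mass at zero,
$$\mathrm E\exp\Big\{\delta\sum_k\Big[\theta R^p_{t_k}-C\sum_j\pi_j'e^p_{t_k+jr}\Big]\Big\}\le1.$$
The subtracted term is at most $C$ times an average of sums of $N$ distinct variables $\zeta_i^2$. So is $\sum_k(R^0_{t_k}-R^p_{t_k})$. For small $\delta$, Cauchy–Schwarz and (2) finish the proof. ∎

From now on $r=\lfloor\varepsilon_0m\rfloor$, unless stated otherwise. Put
$$g(u)=\sum_{n\le3m}n^{-2-b}o_n(u),\qquad\bar g_t=\frac1r\sum_{t<u\le t+r}g(u).$$
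By (8), $\bar g_t\le C\sum_{|j|\le C}R^0_{t+jr}$. Thus, for points $t_k$ as above,
$$\mathrm E\exp\Big\{c\sum_k\bar g_{t_k}\Big\}\le e^{CN}.\tag{11}$$

**Proposition 4.3.** *For all intervals $I,I'$,*
$$|\mathrm E\,\zeta(I)\zeta(I')|\le Ce^{-c\,\mathrm{dist}(I,I')/m}\,\|\zeta(I)\|_4\|\zeta(I')\|_4.$$

*Proof.* We may assume that the distance is at least $30m$. Between $I$ and $I'$, place $N\ge c\,\mathrm{dist}(I,I')/m$ blocks $(t_k,t_k+r]$ with spacing $10m$. Choose a point $u_k$ in each.

Reversing all signs to the right of $u_k$ lowers $U$ by an amount $G_k$ with $|G_k|\le Cg(u_k)$. These changes add, and each reversal changes the sign of $\zeta(I)\zeta(I')$. Averaging over the $2^N$ combinations by means of (7) gives
$$|\mathrm E\,\zeta(I)\zeta(I')|\le\mathrm E\Big[|\zeta(I)\zeta(I')|\prod_k\tanh(|G_k|/2)\Big].$$

Now average over independent uniform $u_k$. By concavity, the averaged product is at most $\tanh^N(CN^{-1}\sum_k\bar g_{t_k})$. By (11), the argument of $\tanh$ is bounded by a constant outside an event of probability $e^{-N}$. Hölder's inequality gives the result. ∎

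### 4.3 Vanishing of the Large-Scale Fluctuations

So far we know that $\mathrm E\,\zeta(I)^2\le Cm^{1+b}$ for $|I|\le2m$. To use (6), we need this bound with a small constant.

**Proposition 4.4.** *As $m\to\infty$, uniformly over $\mathcal M_m$,*
$$\sup_{|I|\le2m}\|\zeta(I)\|_4^2=o(m^{1+b}).$$

*Proof.* We replace each endpoint of $V$ by a window containing many possible cuts. The parity of the number of cuts used in a window is then almost unbiased, which removes the local cost of the exchange.

*Step 1: a ratio of partition functions.* Fix $k\ge2$ and $p\ge L_0n_0$, with $2kp\le r$ and $p\le r/L_0$. Let $V=(v,v']$ have length at least $2kp$. Put $W=(v,v+2kp]$ and $W'=(v',v'+2kp]$. Choose independent uniform cuts
$$u_j\in\big(v+(2j-2)p,\ v+(2j-1)p\big],\qquad1\le j\le k,$$
and choose $k$ further cuts in $W'$ in the same way.

For a subset $J$ of these $2k$ cuts, let $\zeta_J$ be obtained by reversing the signs to the right of each cut in $J$. Let $Z_{\rm e}$ be the sum of $e^{-U(\zeta_J)}$ over sets $J$ with an even number of cuts in each window. Define $Z_{\rm o}$ likewise, with an odd number in each window.

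The even sets form a group that preserves both sums, and the odd sets form a coset of it. Averaging over this group in (7) gives $\mathrm E[Z_{\rm o}/Z_{\rm e}]=1$. Hence
$$\mathrm E\log(Z_{\rm o}/Z_{\rm e})\le0.\tag{12}$$

*Step 2: intervals of length at most $p$.* The cuts are more than $p$ apart, so their effects on $U-U^p$ add. Let $G_j$ be the decrease caused by the cut $u_j$. If only this part of the energy is kept, the ratio of the odd to the even sum in $W$ has a logarithm of modulus
$$\tau=2\,\mathrm{artanh}\prod_{j=1}^k\tanh(|G_j|/2)\le\min_j|G_j|.$$

The average of $|G_j|$ over $u_j$ is at most $C$ times a quantity $R^0$ with block length $p$. Proposition 4.2 and the independence of the cuts therefore give $\mathrm E|G_j|\le C$ and $\mathrm E\tau^2\le\mathrm E|G_1G_2|\le C$. Split according to whether $k^{-1}\sum_j|G_j|\le M$. This yields
$$\mathrm E\tau\le2\,\mathrm{artanh}\big(\tanh^k(M/2)\big)+CM^{-1/2}.$$
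Thus $\mathrm E\tau\le\eta_k$, where $\eta_k\to0$ does not depend on $p$, $m$ or the measure. The same holds in $W'$.

*Step 3: intervals of length greater than $p$.* Put $\tilde\zeta=\zeta$ for even $J$, and $\tilde\zeta=\zeta^V$ for odd $J$. Then $d=\zeta_J-\tilde\zeta$ is supported in $W\cup W'$. Define
$$\alpha_1=p^{-1-b}\big(o_{2kp}(v)+o_{2kp}(v')\big),\qquad\alpha_2=g(v)+g(v').$$
For every interval $I$, we have $d(I)^2\le C_kp^{1+b}\alpha_1$. At most $C_kn$ intervals of length $n>p$ meet the windows, and each of them satisfies
$$\tilde\zeta(I)^2\le9\big(o_{n+2kp}(v)+o_{n+2kp}(v')\big).$$
Summing over these intervals gives $\sum|w^m_{|I|}|d(I)^2\le C_k\alpha_1$ and $\sum|w^m_{|I|}|\tilde\zeta(I)^2\le C_k\alpha_2$. Therefore
$$|U^p(\zeta_J)-U^p(\tilde\zeta)|\le C_k\big(\alpha_1+\sqrt{\alpha_1\alpha_2}\big).$$

Together with (12) and Step 2, this shows that
$$\mathrm E\,\Gamma^p(V)\le2\eta_k+C_k\,\mathrm E\big(\alpha_1+\sqrt{\alpha_1\alpha_2}\big).$$
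The bound also holds if $|V|<2kp$. In that case $d=\zeta^V-\zeta$ is supported in $W$, so the estimate of this step applies directly.

*Step 4: choice of scale.* Average over the interval $V$ of Proposition 4.1. The bound on its endpoints gives $\mathrm E_V\alpha_1\le C_ke_t^p$, and together with (11) it gives $\mathrm E\,\mathrm E_V\alpha_2\le C$. By (9),
$$2\,\mathrm ER_t^p\le\mathrm E\bar R_t^p+C\eta_k+C_k\Big(\mathrm Ee_t^p+\sqrt{\mathrm Ee_t^p}\Big).\tag{13}$$

Since $o_n$ increases with $n$, the sum of $e_t^p$ over powers of two $p\le r/2$ is at most $C\sum_{|j|\le5}R^0_{t+jr}$. This has bounded expectation. Fix $L\ge\max(2k,L_0)$ and $N\ge1$. For large $m$, each measure and each $t$ then admit some $p\in[2^{-N}r/L,\,r/L]$ with $\mathrm Ee_t^p\le C/N$.

Define
$$q(L)=\limsup_{m\to\infty}\ \sup_{\mathcal M_m}\ \sup_t\ \mathrm ER_t^{r/L}.$$
By (10), $q(L)$ increases to a finite limit $q_*$ as $L\to\infty$. Since $R_t^p$ decreases with $p$, inequality (13) gives
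$$2q(L)\le q_*+C\eta_k+C_kN^{-1/2}.$$
Let $N\to\infty$, then $L\to\infty$, and then $k\to\infty$. We obtain $2q_*\le q_*$, so $q_*=0$.

By (8), $\mathrm E\,\zeta(I)^2=o(m^{1+b})$ uniformly for $|I|\le2m$. By (8) and (10), $\|\zeta(I)\|_8^2\le Cm^{1+b}$. Interpolation between $L^2$ and $L^8$ completes the proof. ∎

### 4.4 Proof of Theorem 4.1

Let $\nu\in\mathcal M_m$. We have $\mathrm{Cov}_\nu(z(I),z(I'))=2\,\mathrm E\,\zeta(I)\zeta(I')$. By (6) and the row-sum bound for symmetric matrices,
$$\|P_m^{1/2}\mathrm{Cov}(\nu)P_m^{1/2}\|\le Cm^{-3-b}\sup_I\sum_{I'}|\mathrm E\,\zeta(I)\zeta(I')|,$$
where both lengths lie in $(m,2m]$. For each $j\ge0$, at most $Cm^2$ such intervals $I'$ lie at a distance in $[jm,(j+1)m)$ from $I$. By Propositions 4.3 and 4.4, the right side tends to zero. Fix $m$ so that it is at most $1/2$ throughout $\mathcal M_m$.

Proposition 4.3 for single sites, together with (2), gives $\|\mathrm{Cov}(\nu)\|\le Cm$. Apply Proposition 2.2(ii) with $P=P_m$ to linear functions. The conditional laws belong to $\mathcal M_m$, so $\|\mathrm{Cov}(\mu)\|\le2Cm$.

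Finally, suppose that $w_n=O(n^{-5})$. Use the same truncation with $b=2$ and $r=m$. Then $g(u)\le C\sum_i(1+|i-u|)^{-2}\zeta_i^2$, so (11) follows directly from (2). Also $\|\zeta(I)\|_4^2\le Cm^2=o(m^{1+b})$ for $|I|\le2m$. Proposition 4.3 and the argument above apply unchanged. ∎

## 5. Rough and Markov Signals

The posterior of $z=(x(1),\dots,x(\ell))$ is $\mu_\ell=\mu[\Sigma_\ell^{-1},\phi]$. Gaussian regression writes the path as a linear function of $z$ plus an independent Gaussian path $x^\perp$. Under $\Pi$, the path $x^\perp$ keeps its law and remains independent of $z$.

We have $\|\Sigma_\ell^{-1}\|\le1/\inf f$. Tensorisation therefore gives, for every $H$,
$$1\le C_P(\Pi)\le C\big(1+C_P(\mu_\ell)\big),\tag{14}$$
and the same upper bound for logarithmic Sobolev constants.

The passage from (14) to the sampler follows the conductance method of [6].

**Proposition 5.1.** *For any $H$, under Assumptions 2.1 and 3.1 and for $\beta^2\le1/(2\ell)$,*
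$$\beta^{-2}\le t_{\rm rel}(\beta)\le C\beta^{-2}C_P(\Pi)^2\big(1+\|\Sigma_\ell\|\big).$$

*Proof.* See the Appendix. ∎

*Proof of Theorem 3.1.* (i) Let $\Lambda$ be a finite interval containing $\{1,\dots,\ell\}$. Set $\phi_i=0$ at the additional sites, and put $A_\Lambda=(a(i-j))_{i,j\in\Lambda}$.

By Proposition 2.1, Theorem 4.1 applies to $\mu[A_\Lambda,\phi]$. It still applies, with the same constant, after linear and convex quadratic terms are added to the $\phi_i$. Use Proposition 2.2(i) with $P=KI$. At $t=1$ the potential has Hessian at least $A_\Lambda\ge cI$. The Bakry–Émery criterion then gives a logarithmic Sobolev constant for $\mu[A_\Lambda,\phi]$ that is independent of $\Lambda$.

Since $1/f$ is bounded above and away from zero, the entries of $A_\Lambda^{-1}$ converge to the covariances of $X$ as $\Lambda\uparrow\mathbb Z$. Also $e^{-\Phi}$ grows at most exponentially in $|z|$. The marginals on $\{1,\dots,\ell\}$ therefore converge to $\mu_\ell$ in total variation, and the inequality passes to the limit. Tensorisation with $x^\perp$ proves (i).

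(ii) This follows from (i) and Proposition 5.1.

(iii) Let $\lambda_j$ be the eigenvalues of $\Sigma_\ell$. They are bounded, and their sum is $\ell\,\mathrm{Var}X_0$. Bound the minimum of two numbers by their geometric mean. The stationary acceptance rate $\bar\alpha$ then satisfies
$$\bar\alpha\le\frac{\mathrm E_{\Pi_0\otimes\Pi_0}e^{-(\Phi(x)+\Phi(x^*))/2}}{\mathrm E_{\Pi_0}e^{-\Phi}}=\prod_j\Big(1+\frac{\beta^2\lambda_j^2}{4(1+\lambda_j)}\Big)^{-1/2}\le e^{-c\beta^2\ell}.$$
A linear function of $x^\perp$ with unit variance has Dirichlet form $(1-\rho)\bar\alpha\le\beta^2e^{-c\beta^2\ell}\le C/\ell$. ∎

## 6. Long-Memory Signals

In this section $b=2H-1\in(0,1)$, so that $\ell^{1-b}=\ell^{2-2H}$.

### 6.1 The Lower Bound

We need a form of the renormalisation estimates for long-range percolation in [18, 19]. A short proof is included in the Appendix.

**Proposition 6.1.** *Let $N$ be a power of two. Let $s\in\{-1,1\}^N$ have law proportional to $\exp\{\sum_{i<j}J_{ij}s_is_j\}$, where $J_{ij}\ge J_0|i-j|^{-1-b}$. If $J_0$ exceeds a constant depending on $b$, then*
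$$\mathrm P\Big(\Big|\frac1N\sum_is_i\Big|<\frac12\Big)\le2\exp(-cN^{1-b}).$$

*Proof of Theorem 3.2(i).* In model (3), $e^{-\phi_i(z_i)}$ is proportional to $\sum_{s_i=\pm1}e^{-(z_i-s_iY_i)^2/2}$. Integrating out $z$ gives an Ising law for the signs, with couplings
$$J_{ij}=-Y_iY_j\big[(\Sigma_\ell+I)^{-1}\big]_{ij}.$$
By Proposition 2.1(ii) for $f+1$, there are $n_1,\varepsilon>0$ such that
$$-\big[(\Sigma_\ell+I)^{-1}\big]_{ij}\ge c|i-j|^{-1-b}$$
whenever $i,j\in[\ell/4,3\ell/4]$ and $n_1\le|i-j|\le\varepsilon\ell$.

Set $Y_i=y_*$ at $N$ sites with spacing $n_1$ inside a central interval of length $\varepsilon\ell$, and $Y_i=0$ elsewhere. Take $N$ to be a power of two comparable to $\ell$. For a large constant $y_*$, Proposition 6.1 applies to the signs at these sites. Denote their average by $\bar s$.

Consider the linear functional
$$\mathsf m(x)=\frac{\langle(\Sigma_\ell^{-1}+I)\mathbf 1,z\rangle}{y_*N}.$$
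Given the signs, it is Gaussian with mean $\bar s$ and variance at most $C/\ell$. Hence
$$\Pi(|\mathsf m|\le1/4)\le Ce^{-c\ell^{1-b}}.\tag{15}$$
The law of $\mathsf m$ under $\Pi$ is symmetric. Under $\Pi_0$, its variance is $\|\nabla\mathsf m\|_0^2\le C\ell^{b-1}$. Testing the Poincaré inequality with a smooth odd function of $\mathsf m$ that equals one on $[1/4,\infty)$ proves the first bound.

Suppose that RWM moves from $\{\mathsf m>0\}$ to $\{\mathsf m\le0\}$. Then either one endpoint of the move lies in the set in (15), or $\mathsf m(v)<-1/4$. In stationarity this has probability at most $Ce^{-c\ell^{1-b}}$, for every $\beta$. Testing with the indicator of $\{\mathsf m>0\}$ proves the second bound. ∎

### 6.2 The Upper Bound

We use the following consequence of [20]. If a potential is the sum of a $\lambda$-strongly convex function and an $L$-Lipschitz function, then
$$C_P\le\lambda^{-1}\exp\big(L^2/\lambda+4L/\sqrt\lambda\big).\tag{16}$$

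*Proof of Theorem 3.2(ii).* First take the matrix $A=(a(i-j))\ge0$ on an interval of length $n$. Let $C_n$ be the supremum of $C_P(\mu[A,\phi])$ over all $\phi$ satisfying Assumption 2.1 with $\psi_i''\ge1/K$. By (16), $C_1\le C$.

Bisect the interval at $u$, and define $P$ by
$$\langle z,Pz\rangle=\sum_{i\le u<j}|a(i-j)|\,\big(z_i-\mathrm{sign}(a(i-j))\,z_j\big)^2.$$
Adding $P$ to $A$ removes the interaction between the halves and adds non-negative diagonal terms. For $t\in[0,1]$, Proposition 2.3 applies to $A+tP+K^{-1}I$, after $s^2/(2K)$ is subtracted from each $\psi_i(s)$. So all coordinate variances are bounded, under every tilt.

Bounding the operator norm by the trace, we can apply Proposition 2.2(i) with
$$\alpha=C\sum_{i\le u<j}|a(i-j)|\le Cn^{1-b}.$$
Tensorisation gives $C_n\le e^{Cn^{1-b}}\max(C_{\lfloor n/2\rfloor},C_{\lceil n/2\rceil})$. Hence $C_\ell\le e^{C\ell^{1-b}}$.

It remains to replace $A$ by $\Sigma_\ell^{-1}=A-S$. Apply Proposition 2.2(ii) to $\mu_\ell$ with $P=S$. The conditional laws belong to the class just treated, and we may take $\alpha=C\ell$.

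If the $\chi_i$ were absent, $(\xi,z)$ would be $c$-strongly log-concave, because $\psi_i''\ge1/K$ and $\|S\|\le C$. Its marginal $\xi$ would then have the same property. Including the $\chi_i$ changes the gradient of the log-density of $\xi$ by $S^{1/2}d$, where $d$ is the change in the conditional mean of $z$. Proposition 2.3 gives $|d|_\infty\le C$, so Proposition 2.1 gives $|S^{1/2}d|^2\le C\ell^{1-b}$.

By (16), $C_\xi\le e^{C\ell^{1-b}}$. Therefore $C_P(\mu_\ell)\le(1+C\ell\,C_\xi)\,C_\ell\le e^{C\ell^{1-b}}$. Inequality (14) and Proposition 5.1 finish the proof. ∎

## 7. Discussion and Further Directions

For $H\le1/2$, non-convexity of any fixed size in our class changes the relaxation time of advanced RWM only by a constant factor. For $H>1/2$ it can create a macroscopic barrier, which neither tuning RWM nor following exact Hamiltonian dynamics removes. The whole-path strategy of [1] thus has a worst-case guarantee for rough signals, and this guarantee fails for long memory. Several questions remain.

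- The signal here is Gaussian and is observed pointwise on a lattice. Nonlinear drifts and integrated observations are not covered. In particular, the bound $\inf f>0$ comes from aliasing and fails for interval averages when $H<1/2$.
- The constant in Theorem 3.1 is not explicit. It must grow with $K$, since a single observation can create a local barrier.
- Corollary 3.1 concerns exact dynamics. We have not determined the number of leapfrog steps needed by Metropolis-adjusted HMC.
- Theorem 3.2(i) concerns worst-case data and the stated samplers. Its example is symmetric, and a global sign change would connect its two phases. It is not a lower bound for all algorithms.

## Appendix A. Proofs

*Proof of Proposition 2.1.* The spectral representation in [21] gives
$$f(\omega)=c\sum_{k\in\mathbb Z}\frac{|\omega+2\pi k|^{1-2H}}{\kappa^2+(\omega+2\pi k)^2}.$$
This periodic function is smooth away from zero. On $[-\pi,\pi]$ it equals $f_0+|\omega|^{1-2H}f_1$, where $f_0,f_1$ are smooth, even and strictly positive. The bounds on $f$ follow. For $H=1/2$, the function $1/f$ is analytic.

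A singularity $|\omega|^\gamma$ with non-integer $\gamma>-1$ contributes
$$-\pi^{-1}\Gamma(1+\gamma)\sin(\pi\gamma/2)\,n^{-1-\gamma}\,(1+o(1))$$
to the $n$th Fourier coefficient. A remainder whose $j$th derivatives are $O(|\omega|^{\gamma'-j})$ for all $j$ contributes $O(n^{-1-\gamma'})$.

For $H<1/2$, the leading singularity of $1/f$ is $-c|\omega|^b$, and the remainder has $\gamma'=2b$. Multiplying by $2\cos\omega-2$ gives (i). For $H>1/2$, the leading singularities of $1/f$ and $f$ are $c|\omega|^b$ and $c|\omega|^{-b}$. This gives the first two claims of (ii).

Put $Z_i=\sum_ja(i-j)X_j$. Then $\mathrm{Cov}(Z_i,X_j)=\delta_{ij}$ and $\mathrm{Cov}(Z_i,Z_j)=a(i-j)$. So $\langle d,Sd\rangle$ is the squared distance from $\sum_{i=1}^\ell d_iZ_i$ to the span of $X_1,\dots,X_\ell$. In particular,
$$0\le\langle d,Sd\rangle\le\mathrm{Var}\sum_{j\notin[1,\ell]}(a*d)_jX_j.$$

If $|d|_\infty\le1$, the coefficient at distance $n$ from $[1,\ell]$ is at most $C\min(n^{-b},\ell n^{-1-b})$. The terms at distances in $[n,2n)$ have a sum with standard deviation at most $Cn^{(1+b)/2}$ times this bound. Summing over powers of two gives $C\ell^{(1-b)/2}$.

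If $d$ is a coordinate vector in the central half, the coefficient is at most $C(\ell+n)^{-1-b}$. The same calculation gives $S_{ii}\le C\ell^{-1-b}$, and Cauchy–Schwarz bounds $S_{ij}$. Replacing $f_0$ by $f_0+1$ changes none of these arguments. ∎

*Proof of Proposition 2.3.* Run the Langevin diffusions for the two measures from the same point and with the same noise. Their difference $d$ solves
$$\dot d=-Ad-D(t)d-\chi'(z),$$
where $D(t)$ is diagonal and non-negative, by convexity of the $\psi_i$.

Let $\eta_k(i)=(1-|i-k|/L)_+$ and $E_k=|\eta_kd|$. On any interval of length $2L$, the Euclidean norm of $d$ is at most $C\sup_jE_j$. Commuting $\eta_k$ with $A$ gives
$$\tfrac12\tfrac{d}{dt}E_k^2\le-c_0E_k^2+E_k\big(\epsilon_L\sup_jE_j+K\sqrt{2L}\big),\qquad\epsilon_L=C\sum_{n\ge1}n^{-1-b}(1\wedge n/L).$$
Fix $L$ with $\epsilon_L\le c_0/2$. Then $\sup_kE_k\le2K\sqrt{2L}/c_0$ at all times. Letting time tend to infinity gives the coupling.

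The difference of two independent samples from $\mu[A,\psi]$ is centred and strongly log-concave. It therefore satisfies (2), and the coupling transfers this bound to $\zeta$. ∎

*Proof of Proposition 4.1.* Let $Q\ge1$ be a constant to be fixed at the end, and put $L_0=8Q$ and $\gamma=Q/r$. Until then, $c$ and $C$ do not depend on $Q$.

*The random interval.* Choose $u$ uniformly in $(t-2r,t-r]$, and set $D=(u,u+4r]$. Break each bond of $D$ independently with probability $\gamma$. The expected number of pieces is at most $5Q$. Let $V$ equal a given non-empty interval with probability $1/(5Q)$ times the chance that this interval is a piece. Put the remaining mass on the empty set. The claims about the endpoints follow.

Write $\xi=\zeta1_D$ and $T_n^2=\sum_{|I|=n}\xi(I)^2$. Let $a^p(n)=\sum_{k>p}w_k^m(k-n)_+$ be the kernel of $U^p$. Two sites of $D$ at distance $n$ lie in different pieces with probability $1-(1-\gamma)^n$. Applying (5) to the kernel $h(n)=(1-(1-\gamma)^n)\,a^p(n)$ gives
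$$5Q\,\mathrm E_V\Gamma^p(V)=\mathrm E_u\Big[4\sum_{n\ge1}\Delta^2h(n)\,T_n^2+\Gamma^p(D)\Big].\tag{17}$$

*The boundary term.* An interval of length $n\le r$ contributes to $\Gamma^p(D)$ only if it crosses an endpoint of $D$. After averaging over $u$, these contributions have total modulus at most $C(R^p_{t-2r}+R^p_{t+2r})$.

For $n>r$, at most $5n$ intervals of length $n$ meet $D$. By (8), each of them satisfies
$$|\zeta(I\cap D)\zeta(I\setminus D)|\le Cr^{1+b}\sum_{|i|\le3}\ \sum_{|j|\le n/r+4}\big(R^p_{t+ir}R^p_{t+jr}\big)^{1/2}.$$
Since $|w_n^m|\le Cn^{-3-b}$, summation gives
$$\mathrm E_u|\Gamma^p(D)|\le C\bar R_t^p.\tag{18}$$

*Convexity of $h$.* For $n\ge p$ we have $h=FG$, where
$$F(n)=\frac{1-(1-\gamma)^n}{n},\qquad G(n)=n\,a_m(n).$$
The function $F$ is positive, decreasing and convex, being a mixture of decreasing exponentials. From (4), for $n\le m$,
$$G(n+1)-G(n)=-\frac{c_1b+o(1)}{(1+b)(2+b)}\,n^{-1-b}+O(m^{-1-b}),$$
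$$\Delta^2G(n)=\frac{c_1b+o(1)}{2+b}\,n^{-2-b}+O(m^{-2-b}),$$
where $o(1)$ refers to $n\to\infty$.

Choose $n_0$ large and $\varepsilon_0$ small. Then $G$ is positive and decreasing on $[n_0,r+1]$, with $\Delta^2G(n)\ge cn^{-2-b}$. The discrete product rule gives $\Delta^2h\ge F\,\Delta^2G$ on $(p,r]$. With $N=\lfloor1/\gamma\rfloor\ge8p$, we obtain
$$\Delta^2h(n)\ge c\gamma n^{-2-b}\quad(p<n\le N),\qquad\Delta^2h(n)\ge0\quad(N<n\le r).\tag{19}$$

For $n>r$ we have $|\Delta^2h(n)|\le Cn^{-3-b}$ and $T_n^2\le5n\max_{I\subset D}\zeta(I)^2$. By (8), these terms contribute at least $-C\bar R_t^p$ to (17).

On $[0,p+1]$ the kernel $a^p$ is affine, with size $O(p^{-1-b})$ and slope $O(p^{-2-b})$. Thus $|\Delta^2h(n)|\le C\gamma p^{-2-b}$ for $n\le p$. For these $n$ we also have $T_n^2\le rp^{1+b}e_t^p$, so they contribute at least $-CQe_t^p$.

*A maximal inequality.* Put
$$M_n^2=\sum_{v\in\mathbb Z}\max_{k\le n}\xi((v,v+k])^2.$$
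The sequence $M_n$ is increasing and subadditive, and $M_p^2\le rp^{1+b}e_t^p$. Splitting the maximum at its midpoint, in the manner of dyadic maximal inequalities such as [22], gives
$$M_{2n}\le T_n+\sqrt2\,M_n.$$

Let $\mathcal S=\sum_{p<n\le N}n^{-2-b}M_n^2$. The terms with $n\le2p$ sum to at most $Cre_t^p$. Group the other terms in pairs $\{2k-1,2k\}$. For $k>n_0$ with $n_0$ large, the two weights in a pair sum to at most $2^{-1-b/2}k^{-2-b}$. Minkowski's inequality gives
$$\sqrt{\mathcal S}\le C\sqrt{re_t^p}+\Big(\sum_{p<n\le N}n^{-2-b}T_n^2\Big)^{1/2}+2^{-b/4}\sqrt{\mathcal S}.$$
Since $b>0$, the last term can be absorbed into the left side.

Since $D\supset(t-r,t+2r]$, we have $\sum_{t<v\le t+r}o_n(v)\le4M_{2n}^2\le16M_n^2$ for $n\le r$. Subadditivity gives $M_n\le2(n/N)M_N$ for $n>N$, and also $N^{-1-b}M_N^2\le C\mathcal S$. Hence $rR_t^p\le CQ^{1-b}\mathcal S$. It follows that
$$\gamma\sum_{p<n\le N}n^{-2-b}T_n^2\ge cQ^bR_t^p-CQe_t^p.$$

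Combining these estimates with (17)–(19),
$$5Q\,\mathrm E_V\Gamma^p(V)\ge cQ^bR_t^p-C\bar R_t^p-CQe_t^p.$$
Now fix $Q$ so that $cQ^b\ge2C$. ∎

*Proof of Proposition 5.1.* A linear function of $x^\perp$ with unit variance has Dirichlet form at most $1-\rho\le\beta^2$. This proves the lower bound.

Assumption 3.1 gives
$$\Phi(x^*)-\Phi(x)\le K\ell\log(1/\rho)+\beta\sum_i\phi_i'(\rho x(i))\,v(i)+\tfrac12K\beta^2\sum_iv(i)^2.$$
With probability at least $1/4$, the middle term is non-positive and $\sum_iv(i)^2\le4\ell\,\mathrm{Var}X_0$. So the acceptance probability from every $x$ is at least a constant $\alpha_0>0$.

The values of the path on a finite grid containing $1,\dots,\ell$ form a Markov chain. Work in coordinates that whiten its prior. Suppose that $\Phi(x)\le\Phi(x')$. Any proposal is then at least as likely to be accepted from $x'$ as from $x$. The two transition laws therefore overlap by at least $\alpha_0-|x-x'|/(2\beta)$, which is at least $\alpha_0/2$ when $|x-x'|\le\alpha_0\beta$.

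The Hessian of the potential is bounded below by $-K\|\Sigma_\ell\|I$. Under this condition, the dimension-free Buser inequality [23] bounds the Cheeger constant below by
$$\mathfrak h=c\,C_P(\Pi)^{-1}\big(1+\|\Sigma_\ell\|\big)^{-1/2}.$$

Let $B$ have mass at most $1/2$. Consider the points of $B$ that leave $B$ with probability less than $\alpha_0/4$, and the corresponding points of $B^c$. By the overlap bound, these two sets are at least $\alpha_0\beta$ apart. Isoperimetry shows that the remaining points have mass at least $c\beta\mathfrak h\,\Pi(B)$.

By reversibility the conductance is at least $c\beta\mathfrak h$, so the spectral gap is at least $c\beta^2\mathfrak h^2$ by [24]. This bound does not depend on the grid. Functions of finitely many path values are dense in $L^2(\Pi)$, so it also holds on the pathspace. ∎

*Proof of Proposition 6.1.* In the random-cluster coupling [25], spins are constant on clusters. The open edges dominate independent percolation with probabilities $\tanh J_{ij}\ge1-e^{-J_{ij}}$. It therefore suffices to find a percolation cluster of size $3N/4$.

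Consider the largest internal clusters of the two halves of a dyadic block of length $n$, with sizes $s\ge s'$. The expected number of vertices lost by their failure to join is at most
$$s'\exp(-J_0s'^2n^{-1-b})\le J_0^{-1/2}n^{(1+b)/2}.$$
Divide by $n$ and sum over the dyadic scales. The largest internal cluster of any dyadic block then has expected density at least $1-CJ_0^{-1/2}$.

Divide the $N$ sites into $k$ dyadic blocks of equal length, with $k$ comparable to $N^{1-b}$. Call a block good if it has an internal cluster of density at least $0.95$. These events are independent. For large $J_0$, Markov's inequality and a union bound show that at least $0.95k$ blocks are good, except with probability $e^{-k}$.

Suppose that this holds and that no cluster has size $3N/4$. Then no $0.8k$ of the good clusters are connected together. They can therefore be split into two families, each with at least $0.15k$ members, having no open edge between them. Given the edges inside the blocks, this has probability at most $2^k\exp(-cJ_0N^{1-b})$, which is at most $e^{-k}$ for large $J_0$. ∎
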